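# Integer Resilient Capacity: Square-Root Hardness in Directed Networks, and Logarithmic Rounding for Large Demands in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cheapest way to reserve integer capacities in a network so that an $(s,t)$ flow of value $T$ survives any $k$ arc failures. Brightwell, Oriolo and Shepherd showed that, for fixed $k$, the fractional problem is solvable in polynomial time. They also showed that the integer problem is NP-hard, and gave a $(k+1)$-approximation algorithm for it.

We show that a polynomial dependence on $k$ is unavoidable. There is an absolute constant $c_0>0$ such that, for each sufficiently large fixed $k$, no polynomial time algorithm has ratio $c_0\sqrt{k}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for acyclic networks with $T$ proportional to the number of arcs.

Undirected networks, and directed networks with symmetric arcs and costs, behave quite differently. If such a network has $m$ edges and $T\ge 24k\ln m$, we round any fractional solution at a loss of $O(\log(k+1))$, in expected polynomial time for fixed $k$. Together with a recent exact algorithm for small demands, this gives the ratio $O(\log(k+1))$ in these networks for all $T$, in expected quasi-polynomial time for fixed $k$.

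Keywords: *Capacity reservation, resilience, hardness of approximation, cut sparsifiers.*

## 1 Introduction

A planner who must protect traffic against failures has to decide how much spare capacity to buy, and where. The same spare capacity can serve many failure states, and a good design exploits this sharing. If capacity is divisible and the failure states can be listed, linear programming finds the best design. In practice capacity comes in whole units, and much work on survivable networks is devoted to the resulting integer programs; see for instance [3].

Brightwell, Oriolo and Shepherd [4] isolated the basic case. It has one source, one destination, linear costs, no upper bounds on capacities, and up to $k$ failing arcs. They proved the integer problem strongly NP-hard. They also showed that reserving the whole demand on each of $k+1$ disjoint paths of least total cost is within a factor $k+1$ of optimal. That algorithm makes no attempt to share capacity. The natural question is how much of the benefit of sharing an efficient algorithm can recover. We are not aware of a published algorithm with ratio $o(k)$, or of a published result excluding a ratio independent of $k$.

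Closely related fault-tolerant path and flow problems were studied in [1]. Recently Zhao, Tao and Xiao [21] gave an exact algorithm for a common generalization, which runs in polynomial time when both $k$ and the demand are fixed. So, for fixed $k$, the difficulty lies in unbounded demands.

Strong lower bounds are known for rooted connectivity problems in which each arc can be bought only once [7, 16]. They rely on free "padding" arcs of unit capacity. They do not carry over to our model, where a free arc can carry the entire demand.

We show that the answer depends on the type of network. In directed networks a loss of order $\sqrt k$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In undirected networks a loss of order $\log k$ suffices, once the demand is at least of order $k$ times the logarithm of the network size.

## 2 Summary of results

We are given a digraph $D=(V,A)$, nodes $s$ and $t$, non-negative rational arc costs $c_a$, and a positive integer demand $T$. The number $k\ge1$ of failures is fixed. A vector $x\in\mathbb{Q}_+^A$ is *$(T,k)$-resilient* if, whichever $k$ or fewer arcs are deleted, the capacities $x$ on the others admit an $(s,t)$ flow of value $T$. INTEGER RESILIENCE asks for an integer $(T,k)$-resilient vector minimizing $\mathrm{cost}(x)=\sum_a c_ax_a$. We assume that instances are feasible. All constants hidden in $O(\cdot)$ are absolute.

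In the *undirected* version, the capacity of an edge may be used in either direction, and it is edges that fail. A digraph is *symmetric* if its arcs can be grouped into pairs of opposite arcs of equal cost. Section 3 shows that these two settings agree up to a factor 2.

Section 4 contains the main tool for our algorithm. Moitra [19] showed that all cuts among $p$ terminals can be represented, up to a factor $O(\log p/\log\log p)$, by a graph on the terminals alone; see also [6, 9, 18]. In our application the number of terminals is unbounded. However, the terminals are ordered, and each relevant cut changes sides only $\kappa=O(k)$ times along the order. We prove that the loss is then $O(\log\kappa)$, however many terminals there are.

In Section 5 we apply this to an undirected or symmetric network with $m$ edges and $T\ge24k\ln m$. We find, in expected polynomial time, an integer solution costing $O(\log(k+1))$ times the *fractional* optimum (Theorem 5.1). For arbitrary $T$, we obtain that ratio against the integer optimum in expected quasi-polynomial time (Corollary 5.2).

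In Section 6 we prove that, in general digraphs and for large fixed $k$, the ratio $c_0\sqrt k$ cannot be achieved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 6.1). The hard instances satisfy $T\ge 24k\ln m$, so the two theorems separate the two kinds of network in the same range of demands.

## 3 Cut Formulation

An *$(s,t)$-set* is a set of nodes containing $s$ but not $t$. By the max-flow min-cut theorem, $x$ is $(T,k)$-resilient if and only if
$$x(\delta^+(S)-K)\ge T\quad\text{for all $(s,t)$-sets $S$ and all $K$ with $|K|\le k$.}\tag{1}$$
In an undirected graph, $\delta^+(S)$ is replaced by the set $\delta(S)$ of edges with exactly one end in $S$. In either case, a linear program with one flow for each $K$ gives a fractional optimum in polynomial time [4].

Let $D$ be symmetric, and let $G$ have one edge, of the same cost, for each pair of opposite arcs. Given a resilient vector in $D$, adding the two values on each pair gives a resilient vector in $G$ of the same cost. Given a resilient vector in $G$, copying each value to both arcs gives a resilient vector in $D$ of twice the cost. Both claims follow from (1), because at most one arc of each pair leaves a given set. Both operations preserve integrality. It therefore suffices to describe our algorithm for undirected graphs.

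## 4 Cuts with Few Alternations

Let $Z$ be a finite, non-empty, linearly ordered set of *terminals*, and let $\kappa\ge2$. A set $U\subseteq Z$ is *$\kappa$-simple* if it separates at most $\kappa$ pairs of consecutive terminals. Given non-negative weights $\mu_U$ on the $\kappa$-simple sets, let $d_\mu(z,z')$ be the total weight of the sets containing exactly one of $z,z'$. This is a metric; we allow distinct points of a metric space to be at distance zero.

A ball in $d_\mu$ may contain arbitrarily many points that are far apart. Nevertheless it has a partition that is locally small.

**Lemma 4.1** *Let $\Delta>0$, and let $X\subseteq Z$ have $d_\mu$-diameter at most $3\Delta$. Then $X$ can be partitioned into cells of diameter at most $\Delta/2$, so that each subset of $X$ of diameter at most $\Delta/100$ meets at most $152\kappa$ cells.*

**Proof.** Put $\varepsilon=\Delta/100$ and fix $z_0\in X$. Complementing a set changes neither its simplicity nor the metric, so we may assume that no set of positive weight contains $z_0$. Let $f(z)$ be the family of sets containing $z$, and write $\|\cdot\|$ for the weight of a family. Then $\|f(z)\|=d_\mu(z,z_0)\le300\varepsilon$ for $z\in X$.

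Divide $X$ into *bands* according to the value of $\lfloor\|f(z)\|/\varepsilon\rfloor$. For $z\le z'$, let $N(z,z')$ consist of the sets in $f(z')$ that miss some terminal of the interval $[z,z']$.

Scan each band in order. Its first point is the *leader* of the first cell. If the current leader is $z$, the next point $z'$ joins the current cell when $\|N(z,z')\|\le10\varepsilon$. Otherwise $z'$ becomes the leader of a new cell.

If $z'$ lies in the cell led by $z$, then $\|f(z')-f(z)\|\le10\varepsilon$. The two points are in one band, so $\|f(z)-f(z')\|\le11\varepsilon$. Hence each cell has diameter at most $42\varepsilon\le\Delta/2$.

Now let $z<z'$ lead consecutive cells of a band, and let $y\ge z'$ be in that band. A set in $f(y)-N(z,y)$ contains all of $[z,y]$, so it belongs to $f(z')-N(z,z')$. The latter family has weight less than $\|f(z')\|-10\varepsilon\le\|f(y)\|-9\varepsilon$. Therefore
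$$\|N(z,y)\|\ge9\varepsilon.\tag{2}$$

Suppose that $y_1<\dots<y_h$ lie in different cells of one band, and are pairwise within distance $\varepsilon$. For even $j$, let $z_j$ lead the cell immediately before that of $y_j$. The intervals $[z_j,y_j]$, for even $j$, are disjoint.

By (2), and since $\|f(y_j)-f(y_1)\|\le\varepsilon$, the family $N(z_j,y_j)\cap f(y_1)$ has weight at least $8\varepsilon$. Each of its members separates two consecutive terminals in $[z_j,y_j]$. So no set occurs for more than $\kappa$ values of $j$, and
$$8\varepsilon\lfloor h/2\rfloor\le\kappa\|f(y_1)\|\le300\kappa\varepsilon.$$
Thus $h\le76\kappa$. A set of diameter at most $\varepsilon$ meets at most two bands, and the lemma follows. □

We next apply the random radius and random order of Calinescu, Karloff and Rabani [5] to these cells, at successive scales as in [10]. The principle that good partitions of the terminals lead to good extensions is due to Lee and Naor [15].

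**Lemma 4.2** *There is an integer $\alpha=O(\log\kappa)$, depending only on $\kappa$, with the following property. Let $\rho$ be a metric on a finite set $V\supseteq Z$ whose restriction to $Z$ is $d_\mu$. Then there is a random map $\varphi:V\to Z$, fixing each terminal, such that*
$$\mathbb{E}\,\rho(\varphi(u),\varphi(v))\le\alpha\,\rho(u,v)\quad\text{for all }u,v\in V.$$

**Proof.** Write $r_v=\rho(v,Z)$. If $r_v=0$, map $v$ to a terminal at distance zero, namely to itself if $v\in Z$.

Choose $\Delta_0>0$ at least the diameter of $V$, and set $\Delta_j=2^{-j}\Delta_0$. Choose independent radii $R_j$, uniform in $[\Delta_j/800,\Delta_j/400]$. For each $j$ and each non-empty $C\subseteq Z$ of diameter at most $\Delta_j$, the set
$$C^+=\{z\in Z:\rho(z,C)\le\Delta_j\}$$
has diameter at most $3\Delta_j$. Fix a partition of it by Lemma 4.1 with $\Delta=\Delta_j$, and put the cells in an independent, uniformly random order.

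Each $v$ with $r_v>0$ starts at level 0 with $C_0(v)=Z$. At level $j$, let $C_{j+1}(v)$ be the first cell of $C_j(v)^+$ within distance $R_j$ of $v$. If there is no such cell, $v$ *stops*, and $\varphi(v)$ is the first terminal of $C_j(v)$.

Both the diameter of $C_j(v)$ and its distance from $v$ are at most $\Delta_j$. In particular $v$ reaches level $j$ only if $\Delta_j\ge r_v$, so it does stop.

If $v$ stops at level $j$, then $r_v>R_j$. For otherwise a nearest terminal $z$ is within $R_j$ of $v$, and it lies in $C_j(v)^+$. This is clear for $j=0$, and for $j>0$ we have $\rho(z,C_j(v))\le R_j+R_{j-1}\le\Delta_j$. The cell of $z$ would then have been available. Consequently
$$\rho(v,\varphi(v))\le2\Delta_j\le1600\,r_v.\tag{3}$$

Fix $u,v$, and put $\ell=\rho(u,v)$ and $r=\min(r_u,r_v)$. By (3), we always have $\rho(\varphi(u),\varphi(v))=O(r+\ell)$. This suffices if $r\le\ell$. Suppose then that $r>\ell$. It is enough to show that $\varphi(u)\ne\varphi(v)$ with probability $O(\ell\log\kappa/r)$.

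If the images differ, there is a level $j$ which $u$ and $v$ reach with the same set $C$, and at which they have different outcomes. Condition on the earlier levels. We claim that the probability of different outcomes is $O(\ell\log\kappa/\Delta_j)$. We may assume that $\ell\le\Delta_j/400$.

Every cell within $\Delta_j/400$ of $\{u,v\}$ then has a point within $\Delta_j/200$ of $u$. By Lemma 4.1 there are at most $152\kappa$ such cells. List their distances from $\{u,v\}$ as $a_1\le a_2\le\cdots$.

The outcomes differ only if the first cell in the random order that is within $R_j$ of $\{u,v\}$ is within $R_j$ of just one of the two nodes. For this to be the $i$th cell of our list, we need $R_j\in[a_i,a_i+\ell)$, and that cell must precede cells $1,\dots,i-1$ in the random order. These events are independent, with probabilities at most $800\ell/\Delta_j$ and $1/i$. Summing over $i$ proves the claim. Summing the claim over the levels with $\Delta_j\ge r$ proves the lemma. □

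Now let $G=(V,E)$ be a connected graph with $Z\subseteq V$ and capacities $x\ge0$. For $U\subseteq Z$, put
$$\lambda_x(U)=\min\{x(\delta(S)):S\cap Z=U\}.$$
A *$Z$-path* is a simple path with both ends in $Z$.

**Theorem 4.3** *There are non-negative weights $g_P$ on the $Z$-paths such that*

*(i) the paths through each edge $e$ have total weight at most $\alpha x_e$;*

*(ii) for each $\kappa$-simple $U$, the paths with exactly one end in $U$ have total weight at least $\lambda_x(U)$.*

*For fixed $\kappa$, such weights can be found in polynomial time.*

**Proof.** Suppose there are no such weights. By Farkas' lemma, there are edge lengths $\ell\ge0$ and weights $\mu\ge0$ such that every $Z$-path is at least as long as the $d_\mu$-distance between its ends, while
$$\sum_U\mu_U\lambda_x(U)>\alpha\sum_e x_e\ell_e.\tag{4}$$
Join each pair of terminals $z,z'$ by a new edge of length $d_\mu(z,z')$, and let $\rho$ be the resulting shortest path metric. It agrees with $d_\mu$ on $Z$, and $\rho(u,v)\le\ell_e$ for each edge $e=uv$.

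Take $\varphi$ from Lemma 4.2. The set $\varphi^{-1}(U)$ meets $Z$ in exactly $U$, so for every outcome
$$\sum_U\mu_U\lambda_x(U)\le\sum_U\mu_U\,x\big(\delta(\varphi^{-1}(U))\big)=\sum_{e=uv}x_e\,d_\mu(\varphi(u),\varphi(v)).$$
Taking expectations contradicts (4).

There are at most $2|Z|^\kappa$ simple sets, and each $\lambda_x(U)$ is a minimum cut value. So (i) and (ii) can be written as a linear program of polynomial size, with one flow for each pair of terminals. We solve it and decompose the flows into paths. □

## 5 Integer Resilience in Undirected Networks

The idea is to buy a tree joining all the edges of large fractional capacity. A modest reservation on this tree protects every cut that crosses it often. The remaining cuts are simple, and Theorem 4.3 applies to them.

**Theorem 5.1** *Let $G$ be an undirected network with $m$ edges, and suppose that $T\ge24k\ln m$. For every $(T,k)$-resilient vector $x$, there is an integer $(T,k)$-resilient vector $y$ with*
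$$\mathrm{cost}(y)\le O(\log(k+1))\,\mathrm{cost}(x).$$
*For fixed $k$, it can be found in expected polynomial time. The same holds for a symmetric digraph with $m$ pairs of arcs.*

**Proof.** By Section 3 we need only treat $G$, and we may assume it is connected. Feasibility gives $m\ge2$, and so $T\ge k$. Set $\kappa=4k$, take $\alpha$ from Lemma 4.2, and put $\tau=T/(16\alpha k)$.

For each failure set, choose an acyclic flow of value $T$ within $x$ that avoids it. Reduce each $x_e$ to the largest amount that one of these flows sends along $e$. The vector remains resilient. Call $e$ *heavy* if $x_e\ge\tau$, and *light* otherwise. Write $x=x^H+x^L$ accordingly.

*The tree.* Let $Z_0$ consist of $s$, $t$ and the ends of the heavy edges. If $v$ is an end of a heavy edge, one of the chosen flows sends at least $\tau$ along $(s,t)$-paths through $v$. So every cut separating $s$ from another member of $Z_0$ has capacity at least $\tau$.

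Thus $x/\tau$ is feasible for the undirected cut relaxation of the Steiner tree problem on $Z_0$. A Steiner tree costing at most twice the optimum of this relaxation can be found in polynomial time [13]. We obtain a tree $F$ containing $Z_0$ with $c(F)\le2\,\mathrm{cost}(x)/\tau$.

Let $Z$ be the node set of $F$, ordered by first visits in a depth-first traversal. The traversal uses each edge twice. Hence, if $\delta(S)$ contains fewer than $2k$ edges of $F$, then $S\cap Z$ is $\kappa$-simple.

*The paths.* Apply Theorem 4.3 with capacities $x^L$. For each path $P$, take $\lfloor8g_P\rfloor$ copies. Independently for each $P$, take one more copy with probability $8g_P-\lfloor8g_P\rfloor$. We claim that, with probability at least $1/2$, the resulting collection $\mathcal P$ satisfies the following.

(a) For each $\kappa$-simple $U$ with $\lambda_{x^L}(U)\ge T/2$, at least $2T$ paths have exactly one end in $U$.

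(b) No edge lies on more than $T/k$ paths.

(c) The paths have total cost at most $32\alpha\,\mathrm{cost}(x)$.

Each count in (a) has mean at least $4T$, and each count in (b) has mean at most $8\alpha\tau=T/(2k)$. Also $|Z|\le m+1\le m^2$. By the Chernoff bounds, (a) or (b) fails with probability at most
$$2m^{8k}\exp(-T/2)+m\exp(-T/(6k))\le2m^{-4k}+m^{-3}\le\tfrac14.$$
The expected cost is at most $8\alpha\,\mathrm{cost}(x)$, so (c) fails with probability at most $1/4$. This proves the claim. We check (a)–(c), and resample until they hold.

*The reservation.* Let $y$ be the sum of three reservations: $\lceil2x_e\rceil$ on each heavy edge, $\lceil T/k\rceil$ on each edge of $F$, and one unit along each member of $\mathcal P$.

On a heavy edge, $\lceil2x_e\rceil\le(2+1/\tau)x_e\le18\alpha x_e$. The second reservation costs at most $(2T/k)\,c(F)\le64\alpha\,\mathrm{cost}(x)$. Together with (c), this gives $\mathrm{cost}(y)\le114\alpha\,\mathrm{cost}(x)$.

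It remains to verify (1). Take an $(s,t)$-set $S$ and a set $K$ of at most $k$ edges. If $\delta(S)$ contains at least $2k$ edges of $F$, then at least $k$ of them survive, and they supply capacity $T$. If $x^H(\delta(S)-K)\ge T/2$, then the heavy edges supply capacity $T$.

Suppose that neither holds. Then $U=S\cap Z$ is $\kappa$-simple. Let $S'$ attain $\lambda_{x^L}(U)$; it is an $(s,t)$-set. Heavy edges have both ends in $Z$, so $\delta(S')$ and $\delta(S)$ contain the same heavy edges. Applying (1) to $x$, $S'$ and $K$ gives
$$\lambda_{x^L}(U)=x^L(\delta(S'))\ge T-x^H(\delta(S)-K)>T/2.$$
By (a), at least $2T$ members of $\mathcal P$ cross $\delta(S)$. By (b), at most $T$ of them meet $K$. The others supply capacity $T$. □

Some lower bound on $T$ is needed for a comparison with the fractional optimum. On many parallel edges of equal cost, the ratio of the two optima tends to $1+k/T$ [4].

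For small demands we use the algorithm of Zhao, Tao and Xiao [21]. In their model, make every arc vulnerable, give it a linear cost and the upper bound $T$, and impose no budgets. Their result then says that INTEGER RESILIENCE in any digraph can be solved exactly in time $(|V|+|A|)^{(T+k)^{O(k)}}$, times a polynomial in the input length.

**Corollary 5.2** *For each fixed $k$, INTEGER RESILIENCE in undirected or symmetric networks has an $O(\log(k+1))$-approximation algorithm, valid for all demands, with quasi-polynomial expected running time.*

**Proof.** If $T\ge24k\ln m$, apply Theorem 5.1 to a fractional optimum. Otherwise the exact algorithm runs in quasi-polynomial time. For an undirected network we run it on the corresponding symmetric digraph, losing a factor of at most 2. □

## 6 Integer Resilience in Directed Networks

**Theorem 6.1** *There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large fixed $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, INTEGER RESILIENCE has no polynomial time $c_0\sqrt k$-approximation algorithm, even a randomized one. This remains true for acyclic networks in which every $(s,t)$-path has six arcs and $T\ge\gamma_k|A|$, where $\gamma_k>0$ depends only on $k$.*

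The subsets that index our network come from the integrality gap example of Zosin and Khuller for directed Steiner trees [22]. For fixed $k$ their example has constant size, and its gap vanishes as the demand grows. We replace its arcs by large families of arcs, linked at random according to an instance of LABEL COVER.

Random sparsification of LABEL COVER has been used before, for instance in [8, 14]. The particular obstacle here is that a solution may put very large capacities on a tiny, favourable part of the network. To prevent this we use tuples of vertices, of which each link tests just one coordinate. Products that test only some coordinates go back to Feige and Kilian [12].

### The construction

An instance of LABEL COVER consists of a bipartite graph with sides $U$ and $W$, regular on each side, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. Labellings $\sigma:U\to\Sigma$ and $\gamma:W\to\Gamma$ *satisfy* the edge $e=vw$ if $\pi_e(\sigma(v))=\gamma(w)$.

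We use the following consequence of the PCP theorem [2] and the parallel repetition theorem [20]; see [11] for regularity. There is an absolute integer $b\ge1$ such that, for each fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish the following two cases, given $|\Sigma|,|\Gamma|\le\delta^{-b}$.

- *Yes-instance:* some labelling satisfies every edge.
- *No-instance:* no labelling satisfies more than a fraction $\delta$ of the edges.

Replacing every vertex of $U$ by the same number of copies preserves both cases. So we may assume that $|W|$ divides $|U|$, and that $|U|$ is large in terms of $k$.

Fix $k\ge3$, and set
$$q=k+1,\qquad r=\lfloor\sqrt q\rfloor,\qquad d=\lceil q/r\rceil\le r+2\le2r,$$
$$g=8b+4,\qquad Q=2^q(8q)^{g+2},\qquad \delta=Q^{-8}.$$
Note that $g$ is an absolute constant. Given an instance of LABEL COVER for this $\delta$, put
$$N=|U|^r,\qquad M=N/|W|,\qquad n=\binom q{r-1}N,\qquad T=\lfloor n/5\rfloor.$$

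Below, $R$ always denotes an $(r-1)$-subset of $[q]=\{1,\dots,q\}$, and $B$ an $r$-subset. Let $J(B)\in[r]$ be the sum of the elements of $B$ modulo $r$. For any $R$ and $j$, at most $d$ elements $i\notin R$ have $J(R+i)=j$.

The network has nodes $s,t,t_1,\dots,t_q$ and three kinds of arcs of positive cost.

1. For each $R$ and $u\in U^r$, an *entry arc* $(R,u)$ of cost $r$ leads from $s$ to a new node. There are $n$ of these.
2. For each entry arc $(R,u)$, each $j\in[r]$ and each $\sigma\in\Sigma$, a *label arc* $(R,u,j,\sigma)$ of cost 1 leads from the head of $(R,u)$ to a new node.
3. For each $B$, $w\in W$, $\gamma\in\Gamma$ and $h\in[M]$, an *exit arc* $(B,w,\gamma,h)$ of cost 1 joins two new nodes. We call $B$ its *type*.

The remaining arcs cost nothing.

4. For each label arc $(R,u,j,\sigma)$ and each $i\notin R$ with $J(R+i)=j$, there is a *link of index $i$*. To define it, choose a uniformly random edge $e=u_jw$ at $u_j$ and a uniformly random $h\in[M]$. The link leads from the head of the label arc to the tail of the exit arc $(R+i,w,\pi_e(\sigma),h)$. All these choices are independent.
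5. The head of each exit arc of type $B$ is joined to $t_i$ for every $i\in B$.
6. Each $t_i$ is joined to $t$.

The network is acyclic, and every $(s,t)$-path has six arcs. The number of arcs is at most $n$ times a function of $k$.

### Yes-instances

**Lemma 6.2** *For a yes-instance, with probability at least $0.9$ there is an integer $(T,k)$-resilient vector of cost at most $4rn$.*

**Proof.** Let $\sigma,\gamma$ satisfy every edge. Call the arcs $(R,u,j,\sigma(u_j))$ and $(B,w,\gamma(w),h)$ *correct*. Reserve one unit on each entry arc and each correct arc, and $T$ units on each arc of cost zero. The cost is
$$rn+rn+\binom qrN=2rn+\frac{q-r+1}{r}\,n\le4rn.$$

Fix $B$ and $i\in B$. There are $N$ links of index $i$ that follow correct label arcs with $R=B-i$, one for each $u$. Each leads to one of the $N$ correct exit arcs of type $B$.

By regularity, each of these exit arcs receives one such link in expectation. By independence, it receives at least one with probability at least $1-\exp(-1)>0.6$. Changing one link alters the number of exit arcs reached by at most one. So, by the bounded differences inequality, at least $N/2$ are reached except with probability $\exp(-N/50)$. As $N$ is large, with probability at least $0.9$ this holds for all pairs $(B,i)$.

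For a given $i$, different sets $B\ni i$ give different sets $B-i$. The reserved arcs therefore contain at least
$$\binom{q-1}{r-1}\frac N2=\frac{q-r+1}{2q}\,n\ge\frac n4\ge T+k$$
arc-disjoint $(s,t_i)$-paths. After $k$ failures, some arc $(t_i,t)$ survives, together with at least $T$ of the paths to $t_i$. □

### No-instances

From now on the instance is a no-instance. For a set $Y$ of at most $qn$ exit arcs, define
$$\eta_Y=|Y|/N,\qquad\varepsilon_Y=(\delta\eta_Y)^{1/4}.$$
Since $\eta_Y\le Q$, we have $\varepsilon_Y\le1/Q$.

Let $y(w,\gamma)$ be the smaller of 1 and $|\{(B,h):(B,w,\gamma,h)\in Y\}|/M$. For $v\in U$, put
$$p_Y(v)=\max_{\sigma\in\Sigma}\ \mathbb{E}_{e=vw}\ y(w,\pi_e(\sigma)),$$
where $e$ is a uniformly random edge at $v$. A link following the label arc $(R,u,j,\sigma)$ leads to $Y$ with probability at most $p_Y(u_j)$. Call $v$ *popular for $Y$* if $p_Y(v)>\varepsilon_Y$. These notions do not depend on the random links, and $p_Y(v)$ is non-decreasing in $Y$.

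**Lemma 6.3** *The average of $p_Y(v)$ over $v\in U$ is at most $2\varepsilon_Y^2$.*

**Proof.** We may assume $Y\ne\emptyset$. Give each $v$ a label $\sigma(v)$ attaining the maximum. We must bound the mean of $y(w,\pi_e(\sigma(v)))$ over all edges $e=vw$.

Let $L=\sqrt{\eta_Y/\delta}$. The average of $\sum_\gamma y(w,\gamma)$ over $w$ is at most $\eta_Y$. The vertices $w$ where this sum exceeds $L$ thus form a fraction at most $\eta_Y/L=\varepsilon_Y^2$ of $W$. As $y\le1$, they contribute at most $\varepsilon_Y^2$ to the mean.

Label each other $w$ at random, using $\gamma$ with probability at least $y(w,\gamma)/L$. The expected fraction of satisfied edges is at most $\delta$. So these vertices contribute at most $L\delta=\varepsilon_Y^2$. □

The next lemma says that, away from popular vertices, the links are sparse at every scale.

**Lemma 6.4** *With probability at least $0.9$, the following holds for every set $Y$ of at most $qn$ exit arcs. If $X$ is any set of label arcs $(R,u,j,\sigma)$ whose vertices $u_j$ are not popular for $Y$, then at most $(2g+2)(|X|+|Y|)$ links lead from $X$ to $Y$.*

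**Proof.** At most $d|X|$ links leave $X$, so we need only consider sizes with $d|X|\ge|Y|\ge1$. Fix two such sizes. They determine $\eta=\eta_Y$ and $\varepsilon=\varepsilon_Y$.

Put $a=|X|+|Y|$ and $H=(2g+2)a$. For a given admissible pair $(X,Y)$, the links leaving $X$ lead to $Y$ independently, each with probability at most $\varepsilon$. The probability that at least $H$ of them do so is at most
$$\binom{d|X|}{H}\varepsilon^H\le\left(\frac{3d|X|\varepsilon}{H}\right)^H\le(d\varepsilon)^H\le\varepsilon^{(g+1)a},$$
where the last step uses $d^2\le Q\le1/\varepsilon$.

There are at most $2^qr|\Sigma|N$ label arcs and at most $2^q|\Gamma|N$ exit arcs. Also $|X|\ge\eta N/d$ and $|Y|=\eta N$. So the number of pairs of these sizes is at most
$$\left(\frac{3dr2^q\delta^{-b}}{\eta}\right)^a\le\left(Q\cdot Q^{8b}\cdot\delta\,\varepsilon^{-4}\right)^a\le\varepsilon^{-ga}.$$
The probability of a violation with these sizes is therefore at most $\varepsilon^a\le Q^{-a}$. The sum of this bound over all $|X|,|Y|\ge1$ is less than $0.1$. □

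**Lemma 6.5** *If the conclusion of Lemma 6.4 holds, every integer $(T,k)$-resilient vector $x$ costs at least $qT/(2g+3)$.*

**Proof.** Let $x_{\rm en}$, $x_{\rm lab}$ and $x_{\rm ex}$ be the total capacities on entry, label and exit arcs. Then $\mathrm{cost}(x)=rx_{\rm en}+x_{\rm lab}+x_{\rm ex}$. We may assume that this is at most $qn$.

*Levels.* For each positive integer $\theta$, let $Y_\theta$ be the set of exit arcs of capacity at least $\theta$. Since $x$ is integral, $\sum_\theta|Y_\theta|=x_{\rm ex}\le qn$. Write $\varepsilon_\theta$ and $p_\theta$ for the quantities attached to $Y_\theta$. For $v\in U$, let $\theta(v)$ be the largest $\theta$ such that $v$ is popular for $Y_\theta$, or 0 if there is none. We claim that
$$|\{v:\theta(v)\ge\theta\}|\le8\varepsilon_\theta|U|.\tag{5}$$

No vertex is popular for the empty set. Divide the levels $\theta'\ge\theta$ with $Y_{\theta'}\ne\emptyset$ into classes, where class $l\ge0$ is given by
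$$2^{-l-1}\varepsilon_\theta<\varepsilon_{\theta'}\le2^{-l}\varepsilon_\theta.$$
Let $\theta_l$ be the least level in a non-empty class $l$. A vertex $v$ popular at some level of this class has $p_{\theta_l}(v)>2^{-l-1}\varepsilon_\theta$. By Lemma 6.3 and Markov's inequality, the fraction of such vertices is at most $4\cdot2^{-l}\varepsilon_\theta$. Summing over $l$ gives (5).

*Flows.* For each $i$, the $k$ arcs into $t$ other than $(t_i,t)$ may fail. So $x$ supports an $(s,t_i)$ flow $f^i$ of value $T$. Decompose it into paths. If such a path starts with the entry arc $(R,u)$, then either $i\in R$ or the path uses a link of index $i$. Summed over all $i$, paths of the first kind carry at most $(r-1)x_{\rm en}$.

For a link $\ell$ of index $i$, let $\phi_\ell$ be the flow of $f^i$ on $\ell$. We have shown that
$$qT\le rx_{\rm en}+\sum_\ell\phi_\ell.\tag{6}$$
If $\ell$ follows the label arc $(R,u,j,\sigma)$, put $\theta^*_\ell=\theta(u_j)$. We split $\phi_\ell$ as $(\phi_\ell-\theta^*_\ell)^++\min(\phi_\ell,\theta^*_\ell)$, and bound the two parts separately.

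*The first part.* The value $\phi_\ell$ is at most the capacity of the label arc before $\ell$, and at most that of the exit arc after it. So $(\phi_\ell-\theta^*_\ell)^+$ is at most the number of levels $\theta>\theta^*_\ell$ at which both capacities are at least $\theta$.

At such a level, $\ell$ leads from $X_\theta$ to $Y_\theta$. Here $X_\theta$ is the set of label arcs of capacity at least $\theta$ whose vertex $u_j$ is not popular for $Y_\theta$. Lemma 6.4 gives
$$\sum_\ell(\phi_\ell-\theta^*_\ell)^+\le(2g+2)\sum_\theta(|X_\theta|+|Y_\theta|)\le(2g+2)(x_{\rm lab}+x_{\rm ex}).\tag{7}$$

*The second part.* Consider an entry arc $(R,u)$ of capacity $\xi\ge1$, and the at most $q|\Sigma|$ links reachable from it. For each index $i$, the values $\phi_\ell$ on those of index $i$ sum to at most $\xi$.

Put $\nu=\lceil\xi/(r|\Sigma|)\rceil$, and call a coordinate $j$ *hot* if $\theta(u_j)\ge\nu$. A link whose coordinate is not hot has $\theta^*_\ell<\xi/(r|\Sigma|)$. All such links together contribute at most $q\xi/r\le d\xi$ to the second part. The links of one hot coordinate have at most $d$ different indices, so they also contribute at most $d\xi$.

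An entry arc with fewer than $g$ hot coordinates therefore contributes at most $gd\xi$. Call the other entry arcs *bad*. Each of them contributes at most $q\xi\le qr|\Sigma|\nu$.

For each $\theta=1,\dots,\nu$, a bad arc has at least $g$ coordinates with $\theta(u_j)\ge\theta$. By (5), at most $n(8r\varepsilon_\theta)^g$ entry arcs have this property at level $\theta$. Moreover,
$$\varepsilon_\theta^g=\frac{\delta|Y_\theta|}{N}\,\varepsilon_\theta^{8b}\le\frac{\delta|Y_\theta|}{N|\Sigma|}.$$
So the bad arcs contribute in total at most
$$qr|\Sigma|\sum_\theta n(8r\varepsilon_\theta)^g\le qr(8r)^g2^q\delta\sum_\theta|Y_\theta|\le x_{\rm ex}.$$
Since $d\le2r$, we conclude that
$$\sum_\ell\min(\phi_\ell,\theta^*_\ell)\le2gr\,x_{\rm en}+x_{\rm ex}.\tag{8}$$

Combining (6), (7) and (8) gives $qT\le(2g+3)\,\mathrm{cost}(x)$. □

**Proof of Theorem 6.1.** For fixed $k$, the network is built in randomized polynomial time, and $T\ge n/6$. With probability at least $0.9$, a yes-instance gives an optimum of at most $4n\sqrt q$. With probability at least $0.9$, a no-instance gives an optimum of at least $qn/(6(2g+3))$. An algorithm with ratio $c_0\sqrt k$, where $c_0=1/(25(2g+3))$, would thus distinguish the two cases with bounded error. □

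The same reduction excludes the ratio $c_0\sqrt k$ in quasi-polynomial time, unless NP has bounded-error quasi-polynomial time algorithms. Under that assumption, Corollary 5.2 does not extend to general digraphs either.

Lemma 6.5 used only the flows to $t_1,\dots,t_q$. So, for large fixed $q$ and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a lower bound of $\Omega(\sqrt q)$ also holds for buying integer capacities that admit a flow of value $T$ to each of $q$ receivers separately. This is the integer form of the minimum cost coded multicast problem of [17].

## 7 Conclusions

### Future Directions

Our results leave three gaps.

For directed networks, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial time ratio lies between $c_0\sqrt k$ and the $k+1$ of [4]. We have not determined its order of growth. The constant $c_0$ is small, so Theorem 6.1 says nothing about small values of $k$, such as the case of a single failure.

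For undirected networks, the ratio $O(\log(k+1))$ is achieved in polynomial time when $T$ is bounded, and in expected polynomial time when $T\ge24k\ln m$. In between, our running time is only quasi-polynomial. The factor $\ln m$ arises solely from the union bound for properties (a) and (b) in Theorem 5.1. Rounding the path weights with an error that depends only on $k$ would remove it.

Finally, we do not know whether the factor $\log(k+1)$ is needed in undirected networks, or whether a ratio independent of $k$ is possible there.
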